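# What Do Dependence and Heavy Tails Cost in In-Context Learning? The Sharp Generalization Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Azizian and Hasan (2025) bound the generalization error of in-context learning (ICL) in terms of the tails of the task prior and the dependence between tokens. We determine the worst-case error under their assumptions. Our upper and lower bounds match in the number of tasks, the confidence level, the context length $T$, both dependence coefficients and the token dimension $k$. The answer differs from their bound in two directions. Dependence costs more: their bound fails by a factor of up to $T^{k/(2k+4)}$, even for bounded tokens and two tasks. Heavy tails cost less: their price is a weighted geometric mean of task influence and temporal dependence, and it vanishes when all tasks have the same one-token marginals. The main tool is a sharp estimate of how far a sequence can be from independence when only the influence of one token on one later token is controlled.

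## 1 Introduction

A model learns in context when it adapts to a task from the examples in its prompt. It acquires this ability from finitely many pretraining tasks, so we need to know how many tasks make the training loss a reliable estimate of the population loss.

Azizian and Hasan (2025), henceforth AH, study this question for heavy-tailed priors and dependent contexts. They propose a trade-off in which heavier tails help to identify a new task but hurt generalization. Their dependence assumptions are attractive because each concerns the law of a *single* token. Their evidence for the cost in generalization is an upper bound together with experiments, which leaves the following question open.

> *Under single-token assumptions, how large can the generalization error be, and how much of it is due to heavy tails?*

We make three contributions.

- **The sharp rate.** Theorem 1 gives matching upper and lower bounds, with constants that depend only on the number of moments of the prior. It disproves Theorem 1 of AH as stated and replaces it.
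- **The price of heavy tails.** We identify the coefficient of the heavy-tail term. Temporal dependence amplifies this term but cannot create it, even though the dependence may grow with the norm of the task.
- **General dependence profiles.** Theorem 2 gives a concentration inequality for every array of single-token influences. Under weak dependence, it determines the largest distance from independence for each array, up to universal constants.

## 2 Related Work

**Generalization in ICL.** Li et al. (2023) obtain bounds through stability. Ma, Wang and Samworth (2025) prove optimal rates in the context length for independent examples. Letey et al. (2026) study how sequential correlations change the effective context length in linear regression. AH is the closest work to ours, and Table 1 compares the results.

**Concentration under dependence.** Standard inequalities for nonlinear functions control the effect of one coordinate on the *joint* future (Djellout, Guillin and Wu, 2004; Chazottes et al., 2007; Kontorovich and Ramanan, 2008). Recent work controls the next-token kernel with all other past tokens fixed (Li, 2026), or assumes one coupling of all coordinates (Rico and Schötz, 2026). The assumptions of AH supply none of this information. We know of no earlier sharp result under them.

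**Techniques.** The expectation of the variable $W_t$ in Appendix B is the $\tau$-coefficient of Dedecker and Prieur (2005), and the sequential coupling follows Marton (1996). The partition norm is due to Montgomery-Smith (1990), and the counting of Lipschitz functions to Kolmogorov and Tikhomirov (1959). We use the contraction principle in the form of Meir and Zhang (2003). The dependence of Theorem 1 on $N$ and $\delta$ has the classical Fuk–Nagaev form (Nagaev, 1979). Our contribution is its two coefficients and the constructions that attain them.

| | AH, Theorem 1 (up to logarithms) | This paper |
|---|---|---|
| Error at fixed confidence for $A=0$, $B=1/T$, $\sigma=1$ | $L\,T^{1/2}/\sqrt N$ | $L\,T^{(k+1)/(k+2)}/\sqrt N$ |
| Factor multiplying $\delta^{-1/q}$ | $L(\sqrt T+AT+BT^{3/2})/\sqrt N$ | $LTA^{1/q}(A+B\sqrt T)^{1-1/q}/N^{1-1/q}$ |
| Matching lower bound | no | yes |

*Table 1: Comparison in the notation of Section 3.*

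## 3 Theoretical framework

### 3.1 In-context learning setting

A task $\theta\in\Theta\subset\mathbb R^d$ is drawn from a prior $\pi$. Tokens $x_1,\dots,x_T\in\mathbb R^k$ are then drawn in order, from kernels that depend on $\theta$ and the past. For $0\le s<t$, let $\mu^\theta_{s,t}$ be the law of $x_t$ given $\theta$ and $x_{1:s}$. These laws have finite means $\bar x_{s,t}$. We write $|\cdot|$ for the Euclidean norm and $W_1$ for the Wasserstein distance. The following assumptions are those of AH, with the scale of the prior normalized and a finite model class.

**Assumption 1 (Moments).** $\mathbb E|\theta|^q\le1$ for some $q\ge2$.

**Assumption 2 (Dependence).**

1. For $1\le s<t$, changing the last token of $x_{1:s}$ moves $\mu^\theta_{s,t}$ by at most $B_{s,t}(1+|\theta|)$ in $W_1$.
2. $W_1(\mu^\theta_{0,t},\mu^{\theta'}_{0,t})\le A|\theta-\theta'|$ for all $t,\theta,\theta'$.

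**Assumption 3 (Regularity).**

1. For some $\sigma>0$, the innovations $z_t=x_t-\bar x_{t-1,t}$ satisfy $\mathbb P(|z_t|\ge a\mid\theta,x_{1:t-1})\le2e^{-a^2/2\sigma^2}$ for all $a\ge 0$.
2. The losses $\ell_t\ge0$ are 1-Lipschitz in each argument. The class $\mathcal F$ is finite. For some $L\ge1/T$, all $f\in\mathcal F$, and all sequences $x,x'$ that differ only in token $t$,
$$\frac1T\sum_{s=1}^T|f(x_{1:s-1})-f(x'_{1:s-1})|\le L|x_t-x'_t|.$$

The loss on a sequence is $G_f(x)=\frac1T\sum_t\ell_t(f(x_{1:t-1}),x_t)$. Given $N$ independent tasks with one sequence each, define
$$\mathrm{gen}=\max_{f\in\mathcal F}\Big(\mathbb EG_f-\frac1N\sum_{i=1}^NG_f(x^{(i)})\Big).$$

We call $g$ *Lipschitz* if $|g(x)-g(x')|\le\sum_t|x_t-x'_t|$. Thus $G_f/(2L)$ is Lipschitz. Constants $c,C$ are positive and universal, $C_q$ depends only on $q$, and $\asymp$ means equality up to universal factors. No constant depends on $k$.

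### 3.2 Generalization error

We first take $B_{s,t}=B$, as in the main text of AH. Set
$$V=\sigma\sqrt T+AT+BT^{3/2}+T\min\Big\{BT,\ \sigma^{\frac k{k+2}}\big(B\sqrt T\big)^{\frac2{k+2}}\Big\},$$
$$H=T\,A^{1/q}\big(A+B\sqrt T\big)^{1-1/q}.$$

**Theorem 1 (Sharp rate).** *There is a universal $\delta_0>0$ such that the following holds for all $A,B,\sigma,L,k,q$, all $T\ge7$ and all $\delta\le\delta_0$.*

*(i) Under Assumptions 1–3, if $N\ge T\log^2(N|\mathcal F|/\delta)$, then with probability at least $1-\delta$,*
$$\mathrm{gen}\le C_qL\left(V\sqrt{\frac{\log(|\mathcal F|/\delta)}N}+\frac H{N^{1-1/q}\,\delta^{1/q}}\right).$$

*(ii) If $N\ge\log(1/\delta)$, there is an instance of Assumptions 1–3 with one model and at most two tasks for which, with probability greater than $\delta$,*
$$\mathrm{gen}\ge cL\left(V\sqrt{\frac{\log(1/\delta)}N}+\frac H{N^{1-1/q}\,\delta^{1/q}}\right).$$

The first three terms of $V$ appear in AH. The fourth is new. It arises because earlier tokens can reshape the law of $x_t$ in many small regions of $\mathbb R^k$, and changes in different regions do not cancel. The dimension determines how many regions fit.

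The coefficient $H$ has a different origin. Suppose a task $\theta$ changes a marginal by only $A|\theta|$, where $A<B\sqrt T$. Dependence can still displace the token by $B\sqrt T|\theta|$, but only with probability of order $A/(B\sqrt T)$. The $q$-th moment of this rare displacement gives $H$.

The second term of the rate is at most the first whenever $\delta\ge(H/V)^qN^{1-q/2}$. In that range, the proof shows that a bounded prior is already a worst case.

> **Takeaway #1:** *Heavy tails worsen the worst-case rate only at high confidence, and only if the task changes the marginal laws of the tokens.*

### 3.3 General dependence profiles

For a nonnegative vector $b$ and an integer $m\ge1$, define
$$\|b\|_{[m]}=\max_{I_1,\dots,I_m}\sum_{j=1}^m\|b_{I_j}\|_2,\qquad \Psi(b)=\inf_{m\ge1}\big(\sigma m^{-1/k}+\|b\|_{[m]}\big).$$
The maximum runs over partitions of the indices into $m$ possibly empty blocks. As $m$ grows, $\|b\|_{[m]}$ increases from $\|b\|_2$ to $\|b\|_1$. Put
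$$b_t=(B_{s,t})_{s<t},\qquad\beta_t=\|b_t\|_2\le\Psi(b_t),\qquad D_T=\sum_{t\le T}\Psi(b_t).$$

**Theorem 2 (Distance from independence).** *Let $(B_{s,t})$ be any nonnegative array.*

*(i) Suppose Assumptions 1–3 hold. Fix $\theta$, let $r=1+|\theta|$, and let $y_t\sim\mu^\theta_{0,t}$ be independent. For every Lipschitz $g$ and $p\ge2$, conditionally on $\theta$,*
$$|\mathbb Eg(x)-\mathbb Eg(y)|\le CrD_T,\qquad\|g(x)-\mathbb Eg(y)\|_{L^p}\le C\sqrt p\,(\sigma\sqrt T+rD_T).$$
*Moreover, Theorem 1(i) holds with*
$$V=\sigma\sqrt T+AT+D_T,\qquad H=\sum_tA^{1/q}(A+\beta_t)^{1-1/q}.\tag{1}$$

*(ii) Suppose $\beta_t\le\sigma$ for all $t$. There are two tasks $\theta\in\{0,1\}$ that satisfy Assumption 2 with $A=0$ and $|x_t|\le\sigma/2$, and a Lipschitz $g$, such that*
$$\mathbb E_1g-\mathbb E_0g\ge cD_T.$$

*(iii) Suppose also that $\delta\le e^{-2}$ and $N\ge\log(1/\delta)$. There are two priors and two models satisfying Assumptions 1–3 with the following property. Under one of the priors, any given rule for selecting a model has excess population loss at least $cLD_{T-1}\sqrt{\log(1/\delta)/N}$ with probability greater than $\delta$. This holds even if the rule knows the kernels and sees the task labels.*

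> **Takeaway #2:** *Each token can contribute $\Psi(b_t)$, and these contributions add up across the context without cancellation.*

## 4 Examples

**Example 4.1 (Weak long memory).** Take $\sigma=1$, $A=0$ and $B=L=1/T$. At fixed confidence, AH give an error of $(NT)^{-1/2}$, up to powers of $\log N$. Theorem 1 gives the sharp order
$$\big(N\,T^{2/(k+2)}\big)^{-1/2}.$$
A sequence is therefore worth $T^{2/3}$ independent tokens when $k=1$, and only a constant number when $k\ge\log T$. Taking $N=T^2\to\infty$ contradicts their Theorem 1. The instance has a single model, so their covering-number term plays no role.

The error lies in their Lemma D.1, whose proof treats couplings of separate coordinates as one coupling of the future. Bernstein's classical example shows the difference. Let $Z_1,Z_2$ be independent fair signs and $Z_3=Z_1Z_2$. Then $Z_1$ affects neither later marginal, yet $|Z_2-Z_3|=1-Z_1$.

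**Example 4.2 (Short memory).** Let $B_{s,t}=b\,\mathbf 1\{t=s+1\}$ with $b\le\sigma$. Then $D_T=b(T-1)$. The corresponding term in the refined bound of AH, their Theorem D.2, is $b\sqrt{T-1}$. For $b=\sigma$, that bound fails by a factor of order $\sqrt T$ in every dimension.

**Example 4.3 (Additive noise).** Suppose the law of $z_t$ given $\theta$ does not depend on the past, as for a discretized diffusion with constant volatility. Then $\mu^\theta_{0,t}$ is a mixture of translates of $\mu^\theta_{t-1,t}$, so
$$W_1(\mu^\theta_{t-1,t},\mu^\theta_{0,t})\le|\bar x_{t-1,t}-\bar x_{0,t}|+\mathbb E_\theta|\bar x_{t-1,t}-\bar x_{0,t}|.$$
With this in place of Proposition B.1, our upper bounds hold with $\beta_t$ in place of $\Psi(b_t)$. The fourth term of $V$ disappears, and we recover the dependence on $T$ stated in Theorem 1 of AH.

## 5 Discussion and limitations

**Scope of the lower bounds.** The extremal models are built for the proof, and we make no claim that trained transformers attain them. Theorem 1(ii) concerns the ordinary empirical loss. Theorem 2(iii) covers every rule that returns a member of the class.

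**Scope of sharpness.** The two halves of Theorem 1 match when $N\ge T\log^2(N|\mathcal F|/\delta)$ and $|\mathcal F|\le1/\delta$. We prove no lower bound in $|\mathcal F|$. For nonconstant arrays, the lower bound requires $\beta_t\le\sigma$ and does not address $H$. Our results do not concern the task-selection theorem of AH.

## 6 Conclusion

Single-token assumptions do suffice for generalization, at a rate that depends on the token dimension. In the worst case, weak dependence can remove the entire statistical benefit of long sequences. The cost of heavy tails is confined to a term that decays as $N^{-1+1/q}$ and vanishes with $A$.

## References

- W. Azizian and A. Hasan (2025). How does the pretraining distribution shape in-context learning? A fundamental trade-off. arXiv:2510.01163; ICML 2026.
- J.-R. Chazottes, P. Collet, C. Külske and F. Redig (2007). Concentration inequalities for random fields via coupling. *Probab. Theory Relat. Fields*.
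- J. Dedecker and C. Prieur (2005). New dependence coefficients. Examples and applications to statistics. *Probab. Theory Relat. Fields*.
- H. Djellout, A. Guillin and L. Wu (2004). Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.*
- A. Kolmogorov and V. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*.
- L. Kontorovich and K. Ramanan (2008). Concentration inequalities for dependent random variables via the martingale method. *Ann. Probab.*
- M. Letey, Y. M. Lu, C. Pehlevan and J. Zavatone-Veth (2026). Sequential correlations change in-context learning. arXiv:2607.03660.
- P.-S. Li (2026). Matrix-decoupled concentration for autoregressive sequences. arXiv:2605.06017.
- Y. Li, M. E. Ildiz, D. Papailiopoulos and S. Oymak (2023). Transformers as algorithms. *ICML*.
- T. Ma, T. Wang and R. Samworth (2025). Optimal in-context adaptivity and distributional robustness of Transformers. arXiv:2510.23254.
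- K. Marton (1996). Bounding $\bar d$-distance by informational divergence. *Ann. Probab.*
- R. Meir and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR*.
- S. Montgomery-Smith (1990). The distribution of Rademacher sums. *Proc. AMS*.
- S. Nagaev (1979). Large deviations of sums of independent random variables. *Ann. Probab.*
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Z. Rico and C. Schötz (2026). Finite-sample bounds for Fréchet means of dependent data in metric spaces with curvature bounded above. arXiv:2610.13362.

## A Technical lemmas

Besides the inequalities of Azuma and Bernstein, we use three standard facts.

- **(F1)** A Hilbert-space martingale started at $0$, with increments bounded by $b_s$, has norm at least $a$ with probability at most $2e^{-a^2/2\|b\|_2^2}$ (Pinelis, 1994).
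- **(F2)** If real martingale differences have conditional $L^p$ norms at most $\tau_t\sqrt p$ for all $p\ge2$, their sum has $L^p$ norm at most $C(p\sum_t\tau_t^2)^{1/2}$.
- **(F3)** Let $Y$ be centered with $\|Y\|_{L^q}\le h$, where $q\ge2$, and let $\delta\le1/2$. With probability at least $1-\delta$, the mean of $N$ independent copies is at most $C_qh\big(\sqrt{\log(1/\delta)/N}+N^{1/q-1}\delta^{-1/q}\big)$ (Nagaev, 1979).

**Lemma A.1 (Partition norm).**

*(a) For every $b$ and $m$, some index set $S$ satisfies $\|b_S\|_1+\sqrt m\|b_{S^c}\|_2\le2\|b\|_{[m]}$.*

*(b) If $0<\|b\|_2\le\sigma$, some $m$ satisfies $\Psi(b)/4\le\|b\|_{[m]}\le\sigma m^{-1/k}$.*

*(c) If $b$ has $n$ entries, all equal to $B$, then $\Psi(b)\asymp B\sqrt n+\min\{Bn,\sigma^{k/(k+2)}(B\sqrt n)^{2/(k+2)}\}$.*

*Proof.* (a) Sort the entries in decreasing order, pad with zeros, and take $S=\{1,\dots,m\}$. The block $\{j,j+m,j+2m,\dots\}$ has norm at least $b_j$. Its squared norm is also at least $\sum_{i\ge1}b_{im}^2\ge\|b_{S^c}\|_2^2/m$. Sum each of these two lower bounds on the norm over $j\le m$.

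(b) Take the largest $m$ with $\|b\|_{[m]}\le\sigma m^{-1/k}$. Merging two blocks gives
$$\sqrt2\|b\|_{[m]}\ge\|b\|_{[m+1]}>\sigma(m+1)^{-1/k}\ge\sigma m^{-1/k}/2.$$
Hence $\Psi(b)\le(2\sqrt2+1)\|b\|_{[m]}$.

(c) We may assume $\beta=B\sqrt n>0$. Cauchy–Schwarz and balanced partitions give $\|b\|_{[m]}\asymp\min\{Bn,\beta\sqrt m\}$. Moreover,
$$\inf_m\big(\sigma m^{-1/k}+\beta\sqrt m\big)\asymp\beta+\sigma^{k/(k+2)}\beta^{2/(k+2)}.$$
For the lower bound, the sum dominates both $\beta$ and the weighted geometric mean of its two terms. For the upper bound, take $m=\lceil(\sigma/\beta)^{2k/(k+2)}\rceil$. ∎

By (c), for a constant array the two definitions of $V$ agree up to universal factors, and $D_{T-1}\asymp D_T$.

**Lemma A.2 (A weighted net).** *For every $\tau>0$ and $m\ge1$, there is a set $\mathcal G$ of at most $5^m$ 1-Lipschitz functions on $\mathbb R^k$ with the following property. For each 1-Lipschitz $\varphi$ with $\varphi(0)=0$, some $\psi\in\mathcal G$ satisfies*
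$$|\varphi(x)-\psi(x)|\le27\tau m^{-1/k}(1+|x|/\tau)^2\quad\text{for all }x.$$

*Proof.* Rescale so that $\tau=1$. On the open unit ball, define $h_\varphi(y)=(1-|y|)^2\varphi\big(y/(1-|y|)\big)$. The inner map has derivative of norm $(1-|y|)^{-2}$, and $|\varphi(x)|\le|x|$. Hence $h_\varphi$ is 3-Lipschitz.

Let $\epsilon=3m^{-1/k}$, and take a maximal $\epsilon$-separated subset $\{y_i\}$ of the ball that contains $0$. It has at most $m$ points: this follows from volume comparison if $\epsilon\le1$, and otherwise the set is $\{0\}$. Because the ball is connected, so is the graph that joins points at distance less than $2\epsilon$.

The integers $\lfloor h_\varphi(y_i)/(3\epsilon)\rfloor$ vanish at $0$ and change by at most $2$ along each edge. They therefore form at most $5^m$ patterns. Choose one function for each pattern. Two functions with the same pattern satisfy $|h_\varphi-h_\psi|\le9\epsilon$ everywhere, which is the claim. ∎

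**Lemma A.3 (Nonnegative martingales).** *Let $(M_s)_{s\le n}$ be a nonnegative martingale with $M_0\le a$ and $|M_s-M_{s-1}|\le b_s$. Then $\mathbb EM_n^q\le C_q\,a\,(a+\|b\|_2)^{q-1}$.*

*Proof.* We may assume $a>0$. Fix $\lambda>0$ and condition on the past, with $M_{s-1}=v$. Then $M_s$ has mean $v$ and lies in $[(v-b_s)_+,v+b_s]$. On this interval, $\sinh(\lambda\,\cdot)$ lies below its chord.

If $v\ge b_s$, the conditional mean of $\sinh(\lambda M_s)$ is thus at most $\sinh(\lambda v)\cosh(\lambda b_s)$. If $v<b_s$, it is at most
$$\frac v{v+b_s}\sinh(\lambda(v+b_s))\le\lambda v\cosh(2\lambda b_s).$$
Both bounds are at most $\sinh(\lambda v)e^{2\lambda^2b_s^2}$. Iterating gives
$$\mathbb E\sinh(\lambda M_n)\le\sinh(\lambda a)e^{2\lambda^2\|b\|_2^2}.$$
Take $\lambda=1/(a+\|b\|_2)$, and use $\sinh(\lambda a)\le2\lambda a$ and $x^q\le C_q\sinh x$ for $x\ge0$. ∎

## B Upper bounds

### B.1 One token

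Condition on $\theta$ and put $r=1+|\theta|$. The law $\mu_{s-1,t}$ is the average of $\mu_{s,t}$ over $x_s$. So for every 1-Lipschitz $\varphi$, the process $s\mapsto\int\varphi\,d\mu_{s,t}$ is a martingale with increments at most $rB_{s,t}$. The same holds for $s\mapsto\bar x_{s,t}$. By (F1) and Assumption 3,
$$\|\bar x_{t-1,t}-\bar x_{0,t}\|_{L^p}\le C\sqrt p\,r\beta_t,\qquad\|x_t-\bar x_{0,t}\|_{L^p}\le C\sqrt p\,(\sigma+r\beta_t).\tag{2}$$

**Proposition B.1.** *The variable $W_t=W_1(\mu_{t-1,t},\mu_{0,t})$ satisfies $\|W_t\|_{L^p}\le C\sqrt p\,r\Psi(b_t)$ for all $p\ge2$.*

*Proof.* Translate so that $\bar x_{0,t}=0$, put $\tau=\sigma+r\beta_t$, and fix $m$. If $|\bar x_{t-1,t}|>\tau$, transporting both measures to the origin gives $W_t\le C|\bar x_{t-1,t}|$. Otherwise both measures have second moment at most $C\tau^2$, and we use Kantorovich duality with Lemma A.2. In either case,
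$$W_t\le C|\bar x_{t-1,t}|+C\tau m^{-1/k}+\max_{\psi\in\mathcal G}\Big|\int\psi\,d(\mu_{t-1,t}-\mu_{0,t})\Big|.$$

Write each integral as a sum of martingale increments, and take $S$ from Lemma A.1(a). The increments indexed by $S$ contribute at most $r\|(b_t)_S\|_1$. For the others, Azuma's inequality and a union bound over $\mathcal G$ bound the maximum in $L^p$ by $C(\sqrt m+\sqrt p)\,r\|(b_t)_{S^c}\|_2$.

Using (2) and $\beta_t\le\|b_t\|_{[m]}$, we obtain $\|W_t\|_{L^p}\le C\sqrt p\,r(\sigma m^{-1/k}+\|b_t\|_{[m]})$. Take the infimum over $m$. ∎

### B.2 Moment bounds for general functions

Still conditioning on $\theta$, construct the pairs $(x_t,y_t)$ in order. Given the earlier pairs, draw $(x_t,y_t)$ from a measurably chosen optimal coupling of $\mu_{t-1,t}$ and $\mu_{0,t}$. Then $x$ has the required law and the $y_t$ are independent. With $\Delta_t=|x_t-y_t|$,
$$|g(x)-g(y)|\le\sum_tW_t+\sum_t(\Delta_t-W_t).$$
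The last sum is a martingale. Taking expectations and using Proposition B.1 proves the first inequality of Theorem 2(i).

The variable $\Delta_t$ differs from the predictable quantity $|\bar x_{t-1,t}-\bar x_{0,t}|$ by at most $|z_t|+|y_t-\bar x_{0,t}|$. By (2), fact (F2) applies to $\Delta_t-W_t$ with $\tau_t=C(\sigma+r\beta_t)$. It also applies to the Doob increments of $g(y)$, which are bounded by $|y_t-\bar x_{0,t}|+\mathbb E|y_t-\bar x_{0,t}|$. Since $(\sum_t\tau_t^2)^{1/2}\le C(\sigma\sqrt T+rD_T)$, Proposition B.1 and the triangle inequality prove the second inequality.

Now let $\theta\sim\pi$, and fix $\theta_0\in\Theta$ with $|\theta_0|\le1$. The map $\theta\mapsto\mathbb E_\theta g(y)$ is $AT$-Lipschitz, because independent coordinates can be coupled separately. Also $|\theta-\theta_0|\le r$ and $\|r\|_{L^q}\le2$. With $V$ as in (1), it follows that
$$\|g(x)-\mathbb Eg(x)\|_{L^p}\le2\|g(x)-\mathbb E_{\theta_0}g(y)\|_{L^p}\le C\sqrt p\,V\qquad(2\le p\le q).\tag{3}$$

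### B.3 Generalization bounds for ICL

We prove the last assertion of Theorem 2(i), which implies Theorem 1(i) by Lemma A.1(c). Take $V,H$ from (1). Put $u=\log(N/\delta)$, $U=\log(|\mathcal F|/\delta)$ and $\tau_t=\sigma+\beta_t$. Then
$$N\ge TuU,\qquad H\le V,\qquad\sum_t\tau_t\le\sqrt T\,V.$$

**Step 1: an envelope.** Let $x^0_t=\mathbb E_{\theta_0}x_t$ and $\eta=(\delta/N)^q$. Define $\varphi_t(x)=(|x-x_t^0|-K_t)_+$, where $K_t=C_q\tau_t\sqrt u$. By (2) and Assumption 3, a large enough $C_q$ ensures
$$\mathbb E_{\theta_0}\varphi_t(x_t)\le\eta\tau_t,\qquad\|(|z_t|-K_t)_+\|_{L^q}\le\tau_t\delta/N.$$

Given $\theta$, the martingale $\int\varphi_t\,d\mu^\theta_{s,t}$ is nonnegative. By Assumption 2, its initial value is at most $r(A+\eta\tau_t)$. Call its final value $Q_t$. Lemma A.3 gives
$$\mathbb EQ_t^q\le C_q(A+\eta\tau_t)(A+\eta\tau_t+\beta_t)^{q-1}\le C_q\big(A(A+\beta_t)^{q-1}+\eta\tau_t^q\big).$$
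For the last step, consider the cases $\eta\tau_t\le A$ and $\eta\tau_t>A$ separately.

Since $\varphi_t$ is convex, Jensen's inequality gives $|\bar x_{t-1,t}-x_t^0|\le K_t+Q_t$. Hence
$$\sum_t|x_t-x_t^0|\le2\sum_tK_t+Z,\qquad Z=\sum_t\big(Q_t+(|z_t|-K_t)_+\big),$$
where
$$\sum_tK_t\le C_qV\sqrt{N/U},\qquad\|Z\|_{L^q}\le C_q\big(H+\sqrt T\,V\delta/N\big)\le C_qV.\tag{4}$$

**Step 2: truncation.** Let $Y_f=(\mathbb EG_f-G_f)/(2L)$. By (3), $\mathbb EY_f^2\le CV^2$. Comparing $G_f(x)$ with $G_f(x^0)$ and using (4) gives $|Y_f|\le\kappa+Z$, where $\kappa=C_qV\sqrt{N/U}$.

Let $Y'_f$ be $Y_f$ clipped to $[-2\kappa,2\kappa]$, and let $Z'=(Z-\kappa)_+$. Then $|Y_f-Y'_f|\le Z'$. Writing $\mathbb E_N$ for the sample mean,
$$\mathbb E_NY_f\le(\mathbb E_N-\mathbb E)Y'_f+(\mathbb E_N-\mathbb E)Z'+2\mathbb EZ'.$$

The last term is at most $2\mathbb EZ^2/\kappa\le C_qV\sqrt{U/N}$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ the first term is at most
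$$C\big(V\sqrt{U/N}+\kappa U/N\big)\le C_qV\sqrt{U/N}$$
for all $f$. By (F3) and (4), with probability at least $1-\delta/2$ the middle term is at most
$$C_q\big(V\sqrt{U/N}+HN^{1/q-1}\delta^{-1/q}+\sqrt T\,V/N\big).$$
Since $T\le N$, this completes the proof. ∎

## C Lower bounds

Let $e$ be the first basis vector of $\mathbb R^k$. In every construction, the kernels read an earlier token $x_s$ only through the sign $\xi_s$ of its first coordinate, so they are defined for all histories. Assumption 3(1) holds whenever $|z_t|\le\sigma$, because $2e^{-1/2}>1$.

### C.1 Two tasks with the same marginals

We prove Theorem 2(ii).

**Construction.** The signs $\xi_t$ are fair and independent of the past. If $b_t=0$, set $\epsilon_t=0$ and $x_t=\sigma\xi_te/4$, and omit $t$ from the sums below.

Otherwise, take $m$ from Lemma A.1(b). Put $P=\|b_t\|_{[m]}$ and $\epsilon_t=P/64\le\sigma/64$. For each nonzero block $I_j$ of an optimal partition, define
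$$p_{t,j}=\frac{\|(b_t)_{I_j}\|_2}{P},\qquad u_{t,j}=\frac{(b_t)_{I_j}}{\|(b_t)_{I_j}\|_2}.$$
The $p_{t,j}$ sum to one. We view $u_{t,j}$ as a unit vector of $\mathbb R^T$ supported on $I_j\subset\{1,\dots,t-1\}$.

By volume comparison, the ball of radius $\sigma/16$ contains $m$ points $v_{t,j}$ at mutual distances at least $\sigma m^{-1/k}/16\ge4\epsilon_t$. Draw $J_t$ with law $(p_{t,j})_j$, independently of the past. Then draw a sign $\omega_t$ with conditional mean $\theta\sin\langle u_{t,J_t},\xi\rangle$. Finally draw $\xi_t$ independently, and set
$$x_t=v_{t,J_t}+(\sigma\xi_t/4+\epsilon_t\omega_t)\,e.$$
We have $|x_t|\le3\sigma/8$. Two possible values of $x_t$ with the same $\xi_t$ are at least $2\epsilon_t$ apart. Two with different $\xi_t$ are at least $\sigma/4$ apart.

**Checking Assumption 2.** By symmetry, $\mathbb E\sin\langle u,\xi\rangle=0$. Both tasks therefore have the same marginals, and $A=0$ is admissible.

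Now flip $\xi_s$ and hold the other signs fixed. Only the block $I_j$ that contains $s$ is affected. Its sine changes by at most $2B_{s,t}/\|(b_t)_{I_j}\|_2$. Thus a mass of at most $B_{s,t}/P$ moves a distance $2\epsilon_t$, at a cost of at most $B_{s,t}$. Averaging over the later signs preserves this bound.

**A Lipschitz function that separates the tasks.** The correlation $\sum_t\epsilon_t\omega_t\sin\langle u_{t,J_t},\xi\rangle$ distinguishes the tasks, but one sign $\xi_s$ may affect many of its terms. We therefore regularize it. With $\lambda=\sigma/20$, set
$$g(x)=\max_{\zeta\in\{\pm1\}^T}\Big\{\sum_t\epsilon_t\omega_t\sin\langle u_{t,J_t},\zeta\rangle-\lambda|\zeta-\xi|^2\Big\}.$$
Changing $x_t$ without changing $\xi_t$ alters the expression in braces by at most $2\epsilon_t$. If $\xi_t$ also changes, it alters by at most $2\epsilon_t+4\lambda\le\sigma/4$. So $g$ is Lipschitz on the product of the token supports. McShane's formula extends it to all sequences.

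**Its mean under task 1.** Let $\Sigma=\sum_t\epsilon_t$, so that $\Sigma\ge D_T/256$. For $0\le a\le1$ we have $|\cos2a|\le e^{-a^2/2}$. Hence, for every unit vector $u$,
$$\mathbb E\sin^2\langle u,\xi\rangle=\tfrac12\Big(1-\prod_s\cos2u_s\Big)\ge\tfrac12(1-e^{-1/2})\ge\tfrac16.$$
Choosing $\zeta=\xi$ gives $\mathbb E_1g\ge\Sigma/6$.

**Its mean under task 0.** Given $(\xi,J)$, the $\omega_t$ are now independent fair signs. For any functions $F,a$ of $\zeta$ and any $\epsilon\ge0$,
$$\mathbb E_\omega\max_\zeta\{F+\epsilon\omega\sin a\}\le\tfrac12\max_{\zeta,\zeta'}\{F(\zeta)+F(\zeta')+\epsilon|a(\zeta)-a(\zeta')|\}=\mathbb E_\omega\max_\zeta\{F+\epsilon\omega a\}.$$
Applying this contraction step to each $t$ removes the sines. Put $w=\sum_t\epsilon_t\omega_tu_{t,J_t}$. Since $\mathbb E_0\langle w,\xi\rangle=0$,
$$\mathbb E_0g\le\mathbb E_0\max_\zeta\{\langle w,\zeta-\xi\rangle-\lambda|\zeta-\xi|^2\}\le\frac{\mathbb E_0|w|^2}{4\lambda}=\frac5\sigma\sum_t\epsilon_t^2\le\frac{5\Sigma}{64}.$$
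Therefore $\mathbb E_1g-\mathbb E_0g\ge\Sigma/12\ge D_T/3072$. ∎

*Remark.* Discreteness is inessential. Adding independent noise, uniform on a tiny ball, gives the tokens densities. It preserves the signs and the assumptions, and changes $g$ arbitrarily little. Since the marginals coincide, one may also draw $\theta$ uniformly from $[0,1]$ and use task $\mathbf 1\{\theta>1/2\}$.

### C.2 From functions to models

Let $n=T-1$. Take a finitely supported process on $n$ tokens and a Lipschitz $g$. Append $x_T=0$, and score only the last prediction: $\ell_t=0$ for $t<T$, and $\ell_T(a,x)=|a-x|$. Let $K$ be the maximum of $|g|$ on the support. Let $f_\pm$ vanish on shorter prefixes, and set
$$f_\pm(x_{1:n})=TL\,(K\pm g(x_{1:n}))\,e.$$
These models satisfy Assumption 3, and $G_{f_\pm}=L(K\pm g)$ almost surely. For $\mathcal F=\{f_-\}$,
$$\mathrm{gen}=L\,(\mathbb E_Ng-\mathbb Eg).\tag{5}$$

*Proof of Theorem 2(iii).* Apply C.1 to $n$ tokens, and shift $g$ so that $\mathbb E_1g=-\mathbb E_0g=\Delta/2$, where $\Delta\ge cD_{T-1}$. Take $\mathcal F=\{f_+,f_-\}$. Give task 1 probability $\frac12\pm\eta$, where $\eta=\frac18\sqrt{\log(1/\delta)/N}$.

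The two priors have different optimal models, and the wrong choice costs $2L\eta\Delta$. The Kullback–Leibler divergence between the two labelled samples is at most $16N\eta^2$. By the Bretagnolle–Huber inequality, every test errs under one of the priors with probability at least $\frac14e^{-16N\eta^2}=\frac14\delta^{1/4}>\delta$. ∎

### C.3 The first term of Theorem 1(ii)

We first find an instance on $n$ tokens in which $g$ has standard deviation at least $cV$. Let $h=\lfloor n/2\rfloor$. Except in case 3, $g$ is the sum of the first coordinates of the tokens.

1. With one task $\theta=0$ and $x_t=\sigma\xi_te$, the standard deviation is $\sigma\sqrt n$.
2. With $\theta$ uniform on $\{0,1\}$ and $x_t=A\theta e$, it is $An/2$.
3. If $B\sqrt T\le\sigma$, the construction of C.1 with the uniform prior gives at least $cD_{T-1}\asymp D_T$.
4. If $B\sqrt T>\sigma$, take one task $\theta=0$, with $x_t=\sigma\xi_te$ for $t\le h$ and $x_t=\frac B2(\xi_1+\dots+\xi_h)e$ for $t>h$. This gives at least $cBT^{3/2}\asymp D_T$.

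Since $V\asymp\sigma\sqrt T+AT+D_T$, one of these instances works. Its prior satisfies $|\theta|\le1$, so (3) applies with $p=4$. The kurtosis of $g$ is therefore bounded by a universal constant.

Let $S$ be a sum of any number of independent copies of $g-\mathbb Eg$, normalized to have variance one. Then $\mathbb ES^4\le C$, and Hölder's inequality gives $\mathbb ES_+=\frac12\mathbb E|S|\ge c$. By the Paley–Zygmund inequality, $\mathbb P(S\ge c)\ge p_0$ for a universal $p_0\in(0,1/4]$.

Set $\delta_0=p_0^2$. Split the sample into $J=\lfloor\log(1/\delta)/(2\log(1/p_0))\rfloor$ blocks of size at least $N/(2J)$. This is possible because $1\le J\le N$. With probability at least $p_0^J>\delta$, every normalized block sum is at least $c$. On this event, (5) gives
$$\mathrm{gen}\ge cLV\sqrt{J/N}\ge cLV\sqrt{\log(1/\delta)/N}.$$

### C.4 The second term of Theorem 1(ii)

We may assume $A>0$. Put $\beta=B\sqrt T$. We construct a variable $X\ge0$, a function of independent signs $\xi_1,\dots,\xi_h$, and a level $M$. With $\gamma=\mathbb P(X=M)$, they will satisfy
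$$\mathbb EX\le\min\{A,2\gamma M\},\qquad cH\le TM\gamma^{1/q},\qquad TM\le V.\tag{6}$$
In addition, flipping $\xi_s$ will move the law of $X$ given $\xi_{1:s}$ by at most $B$ in $W_1$.

**An absorbed walk.** If $A\ge\beta$, take $X=M=A$. Otherwise, let $j=\lfloor\sqrt{(h-1)/2}\rfloor\ge1$ and $a=jA/\beta<j$. A biased sign $\xi_1$ starts a walk at $\lfloor a\rfloor$ or $\lfloor a\rfloor+1$, with mean $a$. The fair signs $\xi_2,\dots,\xi_h$ are its steps, and it is absorbed at $0$ and at $j$. Let $X$ be $B/2$ times its final position, and let $M=Bj/2\asymp\beta$.

If run forever, the walk is absorbed at $j$ with probability $a/j$, and its mean absorption time is at most $aj$. By Markov's inequality,
$$\gamma\ge\frac aj-\frac{aj}{h-1}\ge\frac a{2j}=\frac A{2\beta}.$$
Together with $\mathbb EX=Ma/j$, this proves (6).

Flipping one sign changes the current position by at most $2$. Two walks driven by the same later steps remain ordered, and both are martingales. Their expected final distance is therefore at most $2$, which gives the bound $B$.

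**The instance.** Put $p=2\delta/(N\gamma)$. If $p>1$, then (6) gives $HN^{1/q-1}\delta^{-1/q}\le CV/N$, and C.3 already proves the claim.

Otherwise, let $\theta=R:=p^{-1/q}$ with probability $p$, and $\theta=0$ otherwise. Set
$$x_t=\sigma\xi_te/2\quad(t\le h),\qquad x_t=\theta Xe\quad(h<t\le n).$$
Then $\mathbb E\theta^q=1$ and $|z_t|\le\sigma$. The influence of one token is at most $B\theta$. The marginals under the two tasks are at distance at most $R\,\mathbb EX\le AR$. So the assumptions hold.

Take $g=\sum_{t>h}\langle x_t,e\rangle\ge0$. By (6),
$$\mathbb Eg=(n-h)Rp\,\mathbb EX\le4\delta(n-h)RM/N.$$
With probability $1-(1-2\delta/N)^N>\delta$, some training sequence has $\theta=R$ and $X=M$. On that event, (5) and (6) give
$$\mathrm{gen}\ge\frac{L(1-4\delta)(n-h)M}N\Big(\frac{N\gamma}{2\delta}\Big)^{1/q}\ge\frac{cLH}{N^{1-1/q}\,\delta^{1/q}}.$$

Choosing whichever of the instances in C.3 and C.4 gives the larger bound proves Theorem 1(ii). ∎
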